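# The Extrapolation Horizon of Prior-Data Fitted Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-data fitted networks (PFNs) are pre-trained on simulated data sets of size at most $N$ and often deployed at sizes $n\gg N$. This article determines how far pre-training alone can carry them. Let $I_n$ be the information that $n$ labels contain about the task, and let $\varepsilon$ be the relative error of the network's likelihood at size $N$. For a fixed number of classes, the horizon lies at
$$n\,(1+I_n)\;\asymp\; N\min\{N,\log(1/\varepsilon)\}.$$
Below the horizon, every accurately pre-trained predictor that obeys Bayes' rule for some prior reproduces the true posterior predictive distribution. The result needs no assumption on smoothness, dimension, or label noise. Above the horizon, no pre-training method can compete with the posterior predictive for all priors, whatever its architecture. We find the worst-case extrapolation error up to constant factors. In particular, exact pre-training at size of order $\sqrt{n(1+I_n)}$ is sufficient, and in the worst case necessary, for Bayesian prediction at size $n$.

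## 1 Introduction

### 1.1 The Problem in a Nutshell

A PFN (Müller et al., 2022) is trained to predict held-out labels in data sets simulated from a prior. The best possible predictor for this objective is the posterior predictive distribution (PPD). Long contexts are expensive, so the simulated data sets have a maximal size $N$. The objective never evaluates the network on anything larger.

Users are not bound by this limit. We therefore ask what a good approximation of the PPD up to size $N$ implies about the PPD at size $n>N$.

### 1.2 Empirical Findings

Hollmann et al. (2023) pre-trained TabPFN with $N\approx1000$ and saw its accuracy improve beyond that size. Nagler (2023) named two possible sources of this behavior: the architecture, and what is learned from the prior. He analyzed the first, showing that a transformer layer has vanishing variance as $n$ grows but lacks the localization needed to remove its bias. He saw no reason to expect Bayesian behavior outside the pre-training range. The second source is the subject of this article.

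### 1.3 Summary

The main contribution is a sharp relation between pre-training size, pre-training accuracy, and the size at which Bayesian prediction remains possible.

- **Theoretical framework** (Section 2): We define the information $I_n$ and the precision $\Lambda=\min\{N,\log(1/\varepsilon)\}$. A predictor is *coherent* if it is the PPD of some prior, not necessarily the true one.

- **When PFNs can extrapolate** (Section 3): With $K$ classes, a coherent predictor matches the law of $n$ labels up to total variation $O(Kn(1+I_n)/(N\Lambda))$. When this is small, its log-loss summed over all $n$ predictions exceeds that of the PPD by at most one, with high probability.

- **When PFNs cannot extrapolate** (Section 4): For fixed $K$, this bound has the exact order in $n$, $N$, $I_n$, and $\varepsilon$. Far beyond the horizon, every pre-training algorithm loses a large multiple of $I_n$ on some prior. One long data set would have been enough for the same priors.

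- **Insights on specific priors and PFNs** (Section 5): Under exact pre-training, the horizon is superlinear in $N$ for every fixed prior. For parametric priors it is at least of order $N^2/\log N$. Networks ending in a Bayesian averaging step are coherent by construction.

Section 6 discusses limitations. The proofs are in Appendix A.

### 1.4 Related Work

**Theory of in-context learning.** Kim et al. (2024) and Ching et al. (2026) obtain minimax rates for transformers that are pre-trained at the size at which they are tested. Cannella et al. (2026) study longer test sequences in Poisson empirical Bayes. They relate the transformer's output to a fractional posterior, and their regret bound saturates at the level of the training length. Our results concern the information in the pre-training data and are not tied to an architecture.

**Priors from short data sets.** A prior on a VC class of noiseless classifiers is identified by data sets as large as the VC dimension (Yang et al., 2013). A mixture of $M$ arbitrary distributions is identified by about $2M$ samples (Vandermeulen & Scott, 2019). For priors on the bias of a single coin, Tian et al. (2017) and Vinayak et al. (2019) obtain the Wasserstein rates $1/N$ and $1/\sqrt{N\log m}$ from $m$ data sets. These rates are the one-dimensional counterpart of our factor $N\Lambda$.

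Closest to Theorem 3.1 is a result of Bogdanov et al. (2019). It implies that two exchangeable bit sequences with equal $N$-marginals have $n$-marginals within $O(n^{3/2})e^{-cN^2/n}$. This is again the case of one coin without features. We treat arbitrary priors on noisy classification tasks, where the horizon depends on $I_n$.

**Quantum query algorithms.** A string of $n$ bits from a list of $M$ candidates can be identified with $O(\sqrt{n\log M})$ quantum queries (Kothari, 2014). More generally, $O(\sqrt{nG})$ queries suffice if the bits can be guessed with $G$ mistakes (Lin & Lin, 2016). Such algorithms yield polynomials of comparable degree (Beals et al., 2001). This accounts for the scaling $\sqrt{nI_n}$ when labels are noiseless and $\varepsilon=0$, and it suggested the general result. Our proof instead deforms the likelihood analytically, which covers label noise and inexact pre-training. The lower bound follows the block-composition idea for dual polynomials (e.g., Bun & Thaler, 2013).

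## 2 Theoretical Framework

Throughout, $c$ and $C$ are positive universal constants, logarithms are natural, and $\operatorname{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

### 2.1 Statistical Model

Labels take $K\ge2$ values and features lie in $\mathbb R^d$. A task consists of a feature distribution $\mu$ and class probabilities $p(y\mid x)$, which are jointly measurable in the task and $x$. As in Nagler (2023), the prior factorizes: $\mu$ and $p$ are independent. We keep the law of $\mu$ fixed and write $\Pi$ for the law of $p$. Given the task, $\mathcal D_n=(Y_t,X_t)_{t=1}^n$ consists of *iid* samples.

### 2.2 Posterior Predictive Distribution

The PPD is $\pi(y\mid x,\mathcal D_t)=\mathbb P(Y_{t+1}=y\mid X_{t+1}=x,\mathcal D_t)$. Write $\pi_t=\pi(\cdot\mid X_t,\mathcal D_{t-1})$. The *information* in $n$ labels is
$$I_n=\sum_{t=1}^n\mathbb E\,\operatorname{KL}\bigl(p(\cdot\mid X_t)\,\big\|\,\pi_t\bigr).$$
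This is the expected cumulative log-loss that the PPD pays for not knowing the task. By the chain rule, it equals the mutual information between $p$ and the labels, given the features. In particular, it is at most the Shannon entropy of $\Pi$.

We also use a pathwise version,
$$V_n=\sum_{t=1}^n\sum_y\frac{(p(y\mid X_t)-\pi_t(y))^2}{p(y\mid X_t)+\pi_t(y)},\qquad 0/0=0 .$$
For probability vectors $a,b$, we have $\sum(a-b)^2/(a+b)\le2\sum(\sqrt a-\sqrt b)^2\le2\operatorname{KL}(a\|b)$. Hence $\mathbb E V_n\le2I_n$.

### 2.3 PFNs

A *predictor* $q$ returns class probabilities $q(\cdot\mid x,\mathcal D_t)$ for contexts of every size. Its likelihood is
$$Q_n(y_{1:n}\mid x_{1:n})=\prod_{t=1}^nq(y_t\mid x_t,\mathcal D_{t-1}).$$
Together with the law of the features, this defines a law on data sets, also called $Q_n$. For the PPD we obtain the true law $P_n$ of $\mathcal D_n$, with
$$P_n(y_{1:n}\mid x_{1:n})=\mathbb E_\Pi\prod_{t=1}^np(y_t\mid x_t).\tag{1}$$

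The *regret* $L_n(q)=\log(P_n/Q_n)(\mathcal D_n)$ is the cumulative log-loss of $q$ minus that of the PPD. If context sizes in pre-training are uniform on $\{0,\dots,N-1\}$, the objective exceeds its minimum by $\mathbb E L_N(q)/N=\operatorname{KL}(P_N\|Q_N)/N$.

For $\varepsilon\in[0,1/e]$, we call $q$ *$(N,\varepsilon)$-accurate* for $\Pi$ if
$$|Q_N(A)-P_N(A)|\le\varepsilon P_N(A)\quad\text{for all events }A.$$
The associated *precision* is
$$\Lambda=\min\{N,\log(1/\varepsilon)\}\in[1,N].$$
Finally, $q$ is *coherent* if its likelihoods have the form (1) for some prior $\Pi'$. Nothing is assumed about $\Pi'$, and its information may be arbitrarily large.

**Remark 2.1.** The case $\varepsilon=0$ means that $q$ minimizes the pre-training objective among all predictors. For $\varepsilon>0$, it is enough that $|\log q-\log\pi|\le\varepsilon/(2N)$ on all contexts of size below $N$. If the feature space is finite and all data sets of size $N$ have probability at least $b^N$, Pinsker's inequality shows that an excess objective of $2\varepsilon^2b^{2N}/N$ is also enough.

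## 3 When PFNs can Extrapolate

The law $P_N$ fixes only the first $N$ moments of the prior, and many priors share them. The next result shows that all of these priors make nearly the same predictions well beyond size $N$.

**Theorem 3.1.** *Let $q$ be coherent and $(N,\varepsilon)$-accurate for $\Pi$. For every $n\ge N$, with $h=cN\Lambda/(Kn)$,*
$$\operatorname{TV}(P_n,Q_n)\;\le\;\mathbb P(V_n>h)+4e^{-h}\;\le\;CK\,\frac{n\,(1+I_n)}{N\Lambda}.$$

The prior enters only through the learning curve of its own PPD. The bound controls both single predictions and the total regret.

**Corollary 3.2.** *Let $\tau$ be either bound in Theorem 3.1. Then*
$$\max_{t\le n}\,\mathbb E\,\bigl\|q(\cdot\mid X_t,\mathcal D_{t-1})-\pi_t\bigr\|_1\le4\tau,\qquad\mathbb P\Bigl(\max_{t\le n}L_t(q)>1\Bigr)\le2\tau .$$

With probability $1-2\tau$, the average log-loss of $q$ thus exceeds that of the PPD by at most $1/n$. For comparison, the PPD's own average excess loss is $I_n/n$.

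The idea of the proof is as follows. The likelihood of $n$ labels has degree $n$ in $p$, while pre-training controls only degree $N$. We embed the likelihood in a family indexed by a complex parameter. The family shrinks $p$ towards the running prediction $\pi_t$ and damps paths with large $V_n$. On a real segment of parameters, its members essentially have degree $N$. The maximum principle then carries the agreement of the two priors from this segment to the original likelihood.

**Remark 3.3.** Coherence can in principle be imposed after pre-training. Let $q$ be any $(N,\varepsilon)$-accurate network with $\varepsilon\le1/9$. Choose any prior $\Pi'$ for which $q$ is $(N,\varepsilon)$-accurate; $\Pi$ shows that one exists. The PPD of $\Pi'$ is then $(N,3\varepsilon)$-accurate for $\Pi$, so Theorem 3.1 applies to it. The network's outputs on short contexts therefore determine the PPD up to the horizon.

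## 4 When PFNs cannot Extrapolate

### 4.1 A Barrier for All Methods

Beyond the horizon, the pre-training data no longer contain what is needed.

**Theorem 4.1.** *There is a universal constant $R_0$ with the following property. Let $1\le I\le\Lambda$, $R\ge R_0$, and $n\ge R^4N\Lambda/I$. Then there is a finite family $\mathcal F$ of priors, with binary labels and features uniform on a finite set, such that:*

*(i) Every $\Pi\in\mathcal F$ has Shannon entropy at most $I$, so $I_n\le I$. A single coherent predictor $\bar q$ is $(N,\varepsilon)$-accurate for all $\Pi\in\mathcal F$.*

*(ii) Suppose a possibly randomized algorithm computes a predictor $\widehat q$ from $m\le1/(10\varepsilon)$ independent simulated data sets of size at most $N$. For some $\Pi\in\mathcal F$, its regret on a fresh task satisfies*
$$\mathbb P\bigl(L_n(\widehat q\,)\ge RI\bigr)\ge3/4 .$$
*If $\varepsilon=0$, this holds even when the algorithm is given $P_N$.*

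*(iii) Some algorithm that receives one simulated data set of size $n$ achieves $\mathbb E L_n(\widehat q\,)\le I$ for all $\Pi\in\mathcal F$.*

The algorithm in (ii) may know $\mathcal F$ and has unlimited computing power. Part (iii) shows that it fails because its data sets are short.

### 4.2 The Exact Order of the Extrapolation Error

Let $\delta_K(n,N,\varepsilon,I)$ be the supremum of $\operatorname{TV}(P_n,Q_n)$ over all $K$-class models with $I_n\le I$ and all coherent $(N,\varepsilon)$-accurate predictors.

**Theorem 4.2.** *For all $N\ge1$, $\varepsilon\in[0,1/e]$, $I\ge1$, and $n\ge CN$,*
$$c\,\min\Bigl\{1,\frac{nI}{N\Lambda}\Bigr\}\;\le\;\delta_K(n,N,\varepsilon,I)\;\le\;CK\min\Bigl\{1,\frac{nI}{N\Lambda}\Bigr\}.$$

There are two regimes. While $\varepsilon>e^{-N}$, the horizon grows logarithmically in $1/\varepsilon$. Once $\varepsilon\le e^{-N}$, more accuracy changes it by at most a constant factor, and it stays at $nI\asymp N^2$.

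## 5 Insights on Specific Priors and PFNs

### 5.1 Parametric and Nonparametric Priors

Fix $K$ and suppose $\varepsilon\le e^{-N}$. Theorem 3.1 gives $\operatorname{TV}(P_n,Q_n)\to0$ as $N\to\infty$ in the following ranges.

| Prior | Information | Guaranteed range |
|---|---|---|
| Any fixed prior | $I_n=o(n)$ | $n\le AN$, for every fixed $A$ |
| Supported on a Hölder ball of smoothness $s$ on $[0,1]^d$, probabilities bounded away from 0 | $I_n\lesssim n^{d/(2s+d)}$ | $n\ll N^{1+s/(s+d)}$ |
| Regular parametric | $I_n\lesssim\log n$ | $n\ll N^2/\log N$ |

The last two information bounds are classical (Yang & Barron, 1999; Clarke & Barron, 1990). For the first, the infinite sample determines the distribution of $(Y,X)$. Martingale convergence then gives $\pi(\cdot\mid X,\mathcal D_t)\to p(\cdot\mid X)$ for a fresh feature $X$. The summands of $I_n$ are differences between the expected entropies of these two vectors, so they tend to zero.

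These ranges are sufficient. Theorem 4.2 is sharp over all priors with a given $I_n$, and a particular class may allow more.

### 5.2 Bayesian Averaging Networks

Nagler (2023) suggested adding a Bayesian averaging mechanism to the architecture. Suppose the network parameters encode experts $f_1,\dots,f_M$ and weights $\omega_j\ge0$, and put
$$q(y\mid x,\mathcal D_n)=\frac{\sum_j\omega_jf_j(y\mid x)\prod_{t\le n}f_j(Y_t\mid X_t)}{\sum_j\omega_j\prod_{t\le n}f_j(Y_t\mid X_t)} .$$
This predictor is coherent for every parameter value. Theorem 3.1 therefore applies to any accurate parameter that pre-training finds. The bound does not depend on the number or size of the experts.

### 5.3 Transformers and Localized PFNs

Standard transformers are not constrained to be coherent, so Theorem 3.1 reaches them only through Remark 3.3. Theorem 4.1 applies to them directly. It also applies to localization, bagging, and boosting of a pre-trained network.

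For Monte-Carlo size $m$, take $\varepsilon=1/(10m)$ and $I=\Lambda\le\log(10m)$. The barrier then appears at $n=R^4N$. Even for priors of entropy at most $\log(10m)$, no algorithm stays within a fixed multiple of that budget at arbitrarily large ratios $n/N$, provided $\log(10m)\le N$. When a practical PFN extrapolates much further, the pre-training objective alone does not guarantee it. The explanation has to use further properties of the prior and the architecture.

## 6 Discussion

Short data sets can determine Bayesian behavior on much longer ones, and the learning curve of the prior says how much longer. Using this information requires high precision. The contrast between parts (ii) and (iii) of Theorem 4.1 thus favors size distributions that include a few very long data sets.

The results have limitations. The constants are far from optimized, so the theorems describe scaling and give no useful number at $N=1000$. Accuracy is measured by a likelihood ratio, which is a stronger requirement than a small average loss. The guarantees hold with high probability under the prior and do not bound the expected regret. Remark 3.3 does not provide an efficient algorithm.

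We do not know whether the factor $K$ is necessary. We also do not know whether Theorem 3.1 holds for priors that do not factorize.

## A Proofs

### A.1 Proof of Theorem 3.1

The second inequality follows from Markov's inequality, $\mathbb EV_n\le2I_n$, and $e^{-h}\le1/h$. We prove the first, using Lemmas A.1 and A.2 below.

Let $c_0=10^{-11}$, $c=c_0/1152$, and $H=\lfloor c_0N\Lambda/(Kn)\rfloor$. If $H=0$, then $h<1$ and the claim is trivial. Otherwise $h\le H/576$. Put
$$w=\sqrt{\frac{H}{1440Kn}},\qquad v=\sqrt{\frac\Lambda N},\qquad r=e^{-w}.$$
From $H\le c_0N\Lambda/(Kn)$ and $n\ge N$, we get
$$w\le v\le1,\qquad21Knwv\le\Lambda/200,\qquad\Lambda w/v\ge3200H.\tag{2}$$
Write $\mathbb E$ and $\mathbb E'$ for expectations over $p\sim\Pi$ and $p\sim\Pi'$, where $\Pi'$ is the prior of $q$.

**Step 1: Moments.** By accuracy and factorization, for almost every $\mu$ and $\mu^N$-almost every $x_{1:N}$,
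$$\Bigl|(\mathbb E-\mathbb E')\prod_{i=1}^Np(y_i\mid x_i)\Bigr|\le\varepsilon\,\mathbb E\prod_{i=1}^Np(y_i\mid x_i)\quad\text{for all }y_{1:N}.\tag{3}$$
We need (3) also for repeated features. Fix such a $\mu$. Let $p_j(y\mid x)$ be the $\mu$-average of $p(y\mid\cdot)$ over the dyadic cube of side $2^{-j}$ containing $x$. Averaging (3) over a product of $N$ cubes of positive measure, not necessarily distinct, gives (3) for $p_j$.

By martingale convergence and Fubini's theorem, there is a set of $\mu$-measure one on which all cubes have positive measure and $p_j(\cdot\mid x)\to p(\cdot\mid x)$ almost surely under both priors. By bounded convergence, (3) holds for every tuple from this set. Summing over labels extends it to shorter tuples.

Now condition on $X_1,\dots,X_n$ and write $u_{t,z}=p(z\mid X_t)$. We have shown that, almost surely,
$$|(\mathbb E-\mathbb E')f(u)|\le\varepsilon\,\mathbb Ef(u)\tag{4}$$
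for every polynomial $f$ of degree at most $N$ with nonnegative coefficients.

The features have the same law under $P_n$ and $Q_n$, so it suffices to prove the bound conditionally. Let $P(y)$ and $Q(y)$ be the conditional probabilities of the label vector $y$. The vector $\pi_t$ is now a function of $y_1,\dots,y_{t-1}$ only. We define it arbitrarily on histories of probability zero.

**Step 2: An analytic family.** For complex $|\lambda|\le1$, define
$$\kappa(\lambda)=\Bigl(\frac{1-r^2}{1-r\lambda}\Bigr)^2,\qquad S_y(\lambda)=24\sum_{t=1}^n\sum_z\Psi_{\pi_t(z)}(\lambda;u_{t,z}),$$
with $\Psi$ from Lemma A.1. Note that $\kappa(r)=1$ and $|\kappa|\le4$. Define the cutoff
$$\chi(S)=\sum_{j=H}^{2H}\binom{2H}je^{-jS/H}(1-e^{-S/H})^{2H-j}$$
and the deformed likelihood
$$F_y(\lambda)=\chi\bigl(S_y(\lambda)\bigr)\prod_{t=1}^n\bigl[(1-\kappa(\lambda))\pi_t(y_t)+\kappa(\lambda)u_{t,y_t}\bigr].$$

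For real $S\ge0$, $\chi(S)$ is a binomial tail probability, and
$$0\le1-\chi(S)\le\binom{2H}H(1-e^{-S/H})^H\le(4S/H)^H.$$
Lemma A.1 gives $0\le S_y(r)\le24V_n+60Knw^2=24V_n+H/24$. Thus $0\le F_y(r)\le\prod_tu_{t,y_t}$. Moreover, $1-\chi(S_y(r))\le3^{-H}$ whenever $V_n\le H/576$.

Let $G_y(\lambda)=(\mathbb E-\mathbb E')F_y(\lambda)$, which is analytic in the open unit disc. Since $Q(y)\ge\mathbb E'F_y(r)$,
$$\begin{aligned}\operatorname{TV}(P,Q)=\sum_y\bigl(P(y)-Q(y)\bigr)_+&\le\sum_y\bigl(P(y)-\mathbb EF_y(r)\bigr)+\sum_y|G_y(r)|\\&\le\mathbb P(V_n>h)+e^{-H}+\sum_y|G_y(r)|.\end{aligned}\tag{5}$$
It remains to bound the last sum by $3e^{-H}$.

Expanding the powers shows that $\chi(S)$ is a linear combination of functions $e^{-\alpha S}$ with $\alpha\in[1,2]$. The absolute values of the coefficients sum to at most $\sum_j\binom{2H}j2^{2H-j}\le9^H$. Let $A_y(\lambda)$ be $F_y(\lambda)$ with $\chi(S)$ replaced by one such $e^{-\alpha S}$.

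**Step 3: A bound on the disc.** For $u,\xi\in[0,1]$, let $D_\xi(u)=(u-\xi)^2/(u+\xi)$ and $\omega=\kappa(u-\xi)$. Then
$$|\xi+\omega|-\xi-\operatorname{Re}\omega\le\min\Bigl\{\frac{|\omega|^2}{2\xi},2|\omega|\Bigr\}\le6|\kappa|D_\xi(u).$$
For the last inequality, use the first term if $u\le2\xi$ and the second otherwise.

Let $\Delta_t=\sum_zD_{\pi_t(z)}(u_{t,z})$. The differences $u_{t,z}-\pi_t(z)$ sum to zero, so
$$\sum_z|(1-\kappa)\pi_t(z)+\kappa u_{t,z}|\le1+6|\kappa|\Delta_t.$$
By Lemma A.1(i), the $t$th factor of $e^{-\alpha S_y}$ has modulus at most $e^{-6|\kappa|\Delta_t}$. It depends on $y$ only through $y_1,\dots,y_{t-1}$. Summing over $y_n,y_{n-1},\dots,y_1$ in this order gives
$$\sum_y|A_y(\lambda)|\le1,\qquad\text{and hence}\qquad\sum_y|G_y(\lambda)|\le2\cdot9^H.\tag{6}$$

**Step 4: A bound on a segment.** Fix a real $\lambda\in[0,e^{-v}]$. Then $0\le\kappa\le\min\{1,16w^2/v^2\}$. By Lemma A.1(iii), $\Psi_\xi(\lambda;u)$ is a constant plus $\sum_{l\ge1}b_lT_l(u)$, where
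$$\sum_ll^2e^{lv/2}|b_l|\le\frac{15w}{4v}.\tag{7}$$
Let $k_l=l+l\min\{l,\lceil8/v\rceil\}$ and $\Gamma_l=e^{1+lv/8}$. Then $k_l\le\min\{2l^2,10l/v\}$. By Lemma A.2, the Bernstein coefficients of $T_l$ in degree $k_l$ are at most $\Gamma_l$ in absolute value.

Consequently, $\Gamma_l-\operatorname{sign}(b_l)T_l(u_{t,z})$ has Bernstein coefficients in $[0,2\Gamma_l]$. In this expansion, replace $1-u_{t,z}$ by $\sum_{z'\ne z}u_{t,z'}$. We obtain a homogeneous polynomial $W_{t,z,l}(u)$ of degree $k_l$ with nonnegative coefficients. Whenever all $u_t$ are probability vectors,
$$W_{t,z,l}(u)\le2\Gamma_l,\qquad-S_y(\lambda)=\text{const}+24\sum_{t,z,l}|b_l|\,W_{t,z,l}(u).$$
Here $b_l$ belongs to $\xi=\pi_t(z)$, and the constant does not depend on $u$.

Substituting this expression represents $A_y(\lambda)$ as a power series $\widetilde A_y(u)$ with nonnegative coefficients. To bound its terms of high degree, we evaluate it at $\zeta u$ with $\zeta=e^{v^2/100}$. We have
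$$\zeta^{k_l}-1\le\frac{k_lv^2}{100}e^{k_lv^2/100}\le\frac{l^2v^2}{50}e^{lv/10}.$$
So (7) gives $\sum_l2\Gamma_l|b_l|(\zeta^{k_l}-1)\le(3e/20)wv$. Using homogeneity, $S_y(\lambda)\ge0$, and $\alpha\le2$,
$$\sum_y\widetilde A_y(\zeta u)\le\bigl(1+\kappa(\zeta-1)\bigr)^n\exp\Bigl(48Kn\cdot\frac{3e}{20}wv\Bigr)\le e^{21Knwv}.$$

By (2), the terms of degree above $N$, summed over $y$, contribute at most $\zeta^{-N}e^{21Knwv}\le e^{-\Lambda/200}$. This holds for every $u$, and hence under both priors. For the remaining terms, (4) and (6) bound the total difference of expectations by $\varepsilon\le e^{-\Lambda}$. Therefore
$$\sum_y|G_y(\lambda)|\le3\cdot9^He^{-\Lambda/200},\qquad\lambda\in[0,e^{-v}].\tag{8}$$

**Step 5: The maximum principle.** Let $g=\sum_y\operatorname{sign}(G_y(r))\,G_y$ and $M=3\cdot9^H$. Map the disc onto the right half-plane by
$$s=\frac{1-\lambda}{(1+\lambda)\tanh(v/2)}.$$
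Since $2\tanh(v/2)<1$, the interval $s\in[1,2]$ corresponds to part of the segment in (8). The point $\lambda=r$ corresponds to $s_0=\tanh(w/2)/\tanh(v/2)\in[w/v,1]$.

Consider
$$U(s)=\int_1^2\log\Bigl|\frac{s+t}{s-t}\Bigr|\,dt.$$
This function is continuous on the closed half-plane and harmonic in its interior off $[1,2]$. It vanishes on the imaginary axis and at infinity. On $[1,2]$, it is at most $\log4+1+\log2<4$. For $s\in(0,1]$, it is at least $\int_1^2(2s/t)\,dt\ge s$.

The function $\log(|g|/M)+\Lambda U/800$ is subharmonic on the slit half-plane. By (6) and (8), its upper limit at every boundary point is nonpositive. It is therefore nonpositive throughout. With (2),
$$\sum_y|G_y(r)|=g(r)\le M\exp\Bigl(-\frac{\Lambda w}{800v}\Bigr)\le3\cdot9^He^{-4H}\le3e^{-H}.$$
Insert this in (5), use $H\ge h$, and average over the features. ∎

In the two lemmas, $T_l$ is the shifted Chebyshev polynomial defined by $T_l(\sin^2(\theta/2))=\cos(l\theta)$.

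**Lemma A.1.** *Let $w,v,r,\kappa$, and $D_\xi$ be as above. For each $\xi\in[0,1]$ there is a bounded continuous function $\Psi_\xi(\lambda;u)$ of $|\lambda|\le1$ and $u\in[0,1]$, analytic in $|\lambda|<1$ and real for real $\lambda$, such that:*

*(i) $\operatorname{Re}\Psi_\xi(\lambda;u)\ge|\kappa(\lambda)|D_\xi(u)/4$.*

*(ii) $\Psi_\xi(r;u)\le D_\xi(u)+\frac52w^2$.*

*(iii) For $\lambda\in[0,e^{-v}]$, the Chebyshev coefficients $b_l$, $l\ge1$, of $\Psi_\xi(\lambda;\cdot)$ satisfy (7).*

*Proof.* Write $D_\xi=\sum_{l\ge0}a_lT_l$. We first show that
$$\sum_ll^2|a_l|\le5/2.\tag{9}$$
We have $D_\xi(u)=u-3\xi+4\xi^2/(u+\xi)$, where the last term is absent if $\xi=0$. The term $u=(1-T_1)/2$ contributes $1/2$. For $\xi>0$, the last term equals $8\xi^2/(1+2\xi-\cos\theta)$. This is a multiple of a Poisson kernel, so its cosine coefficients are positive and decay geometrically. Their sum weighted by $l^2$ is minus the second derivative at $\theta=0$, which equals $2$. This proves (9).

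For $l\ge1$, define
$$\Phi_l(\lambda)=\tanh\Bigl(\frac{lw}2\Bigr)\frac{1+(r\lambda)^l}{1-(r\lambda)^l},\qquad E_l(\lambda)=\tanh\Bigl(\frac{lw}2\Bigr)(1-\lambda^l).$$
On the disc, $|\Phi_l|\le1$, $|E_l|\le2$, and $\operatorname{Re}E_l\ge0$. On the unit circle,
$$\operatorname{Re}\Phi_l(e^{i\tau})=\frac{\sinh^2(lw/2)}{\sinh^2(lw/2)+\sin^2(l\tau/2)}.$$
Since $\sinh(lx)\ge l\sinh x$ for $x\ge0$ and $|\sin(lx)|\le l|\sin x|$, we have $\operatorname{Re}\Phi_l\ge\operatorname{Re}\Phi_1$ on the circle. By harmonicity, this holds on the disc. Also,
$$\operatorname{Re}\Phi_1(\lambda)=\frac{1-r}{1+r}\cdot\frac{1-r^2|\lambda|^2}{|1-r\lambda|^2}\ge\frac{(1-r)^2}{|1-r\lambda|^2}\ge\frac{|\kappa(\lambda)|}4.$$

Now set
$$\Psi_\xi=D_\xi(u)\,\Phi_1+\sum_{l\ge1}\Bigl[\bigl(|a_l|+a_lT_l(u)\bigr)(\Phi_l-\Phi_1)+\bigl(|a_l|-a_lT_l(u)\bigr)E_l\Bigr].$$
The series converges uniformly, and each summand has nonnegative real part. This proves (i).

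At $\lambda=r$, we have $\Phi_l(r)=(1+\tanh^2(lw/2))/2$. Hence $\Phi_l(r)-\Phi_1(r)$ and $E_l(r)$ both lie in $[0,l^2w^2/2]$. The series is then at most $w^2\sum_ll^2|a_l|$, and (ii) follows from (9).

Finally, collecting the terms in $T_l$ gives $b_l=a_l(\Phi_l-E_l)$. For $\lambda\in[0,e^{-v}]$,
$$0\le\Phi_l-E_l=\tanh\Bigl(\frac{lw}2\Bigr)\Bigl[\frac{2(r\lambda)^l}{1-(r\lambda)^l}+\lambda^l\Bigr]\le\frac{lw}2\cdot\frac3{e^{lv}-1}\le\frac{3w}{2v}e^{-lv/2},$$
because $e^x-1\ge xe^{x/2}$. Together with (9), this gives (iii). ∎

**Lemma A.2.** *For $k\ge l$, we have $T_l(u)=\sum_{j=0}^k\beta_j\binom kju^j(1-u)^{k-j}$ with $|\beta_j|\le\exp\{l^2/(k-l+1)\}$.*

*Proof.* We use the Bernstein–Durrmeyer operator (Berens & Xu, 1991). Let $Z\sim\operatorname{Beta}(\frac12,\frac12)$ and $J\mid Z\sim\operatorname{Bin}(k,Z)$. Define
$$\mathcal Mf(u)=\mathbb E\bigl[\,\mathbb E[f(Z)\mid J]\;\big|\;Z=u\bigr].$$
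This operator is self-adjoint in $L_2$ of the law of $Z$, and the $T_l$ are the orthogonal polynomials of that law. For $i\le k$,
$$\mathbb E[Z^i\mid J]=\prod_{j=1}^i\frac{J+j-1/2}{k+j}.$$
By the factorial moments of the binomial distribution, $\mathcal M$ maps $u^i$ to a polynomial of degree $i$ with leading coefficient $e_i=\prod_{j=1}^i(k-j+1)/(k+j)$. Hence $\mathcal MT_l=e_lT_l$. This is the claimed expansion, with $\beta_j=\mathbb E[T_l(Z)\mid J=j]/e_l$. Finally, $|T_l|\le1$ and
$$\frac1{e_l}=\prod_{j=1}^l\Bigl(1+\frac{2j-1}{k-j+1}\Bigr)\le\exp\Bigl(\frac{l^2}{k-l+1}\Bigr).\qquad∎$$

### A.2 Proof of Corollary 3.2

Draw $(\mathcal D_{t-1},X_t)$ from $P_n$ and then $Y_t$ from $q$. The resulting law is within total variation $\tau$ of $Q_t$, and hence within $2\tau$ of $P_t$. Its distance from $P_t$ equals $\frac12\mathbb E\|q(\cdot\mid X_t,\mathcal D_{t-1})-\pi_t\|_1$. This gives the first claim.

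Let $A=\{\max_{t\le n}L_t(q)>1\}$. Splitting $A$ according to the first such $t$ shows that $Q_n(A)\le e^{-1}P_n(A)$. Thus $(1-e^{-1})P_n(A)\le\tau$. ∎

### A.3 Proof of Theorem 4.1

All estimates below hold once $R$ exceeds a universal constant $R_0$. Set
$$B=\lceil8RI\rceil,\qquad\eta=R^{-5/4},\qquad\rho=IR^{-1/8},\qquad k=\bigl\lceil R^{5/8}\sqrt{N\Lambda}/\rho\bigr\rceil.$$
Take $\nu_0,\nu_1$, and $\gamma\ge\eta/k^2$ from Lemma A.3 below. Then $B\eta\log(1/\eta)/I\to0$ as $R\to\infty$, uniformly in $I\ge1$. Also,
$$\frac B\gamma\log\frac1\eta\le45R^{15/4}\log R\cdot\frac{N\Lambda}I\le n.\tag{10}$$

**The priors.** There is a linear code $\mathcal C\subseteq\mathbb F_2^B$ of dimension at most $J=\lfloor I/2\rfloor$ whose dual $\mathcal C^\perp$ has no nonzero word of weight below $\rho$. This is trivial if $\rho\le1$. Otherwise $J\ge I/4$, and we use the Gilbert–Varshamov argument. A uniformly random $J\times B$ matrix annihilates a given nonzero word with probability $2^{-J}$. There are at most $(eB/\rho)^\rho<2^J$ words of weight below $\rho$, so the row space of some matrix works.

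Let the features be uniform on $\{1,\dots,B\}$ and the labels lie in $\{0,1\}$. For $z\in\mathbb F_2^B$, define $\Pi_z$ as follows:

1. Draw $\sigma$ uniformly from the coset $z+\mathcal C$.
2. Draw $p(1\mid i)\sim\nu_{\sigma_i}$ independently for $i=1,\dots,B$.

Let $\mathcal F=\{\Pi_z\}$, and write $P^z_n$ for the law of $\mathcal D_n$ under $\Pi_z$. Let $\bar q$ be the PPD of the prior in which $\sigma$ is uniform on $\mathbb F_2^B$, with likelihoods $\bar Q_n$.

**Part (i).** The entropy of $\Pi_z$ is at most $J\log2+CB\eta\log(1/\eta)\le I$.

Fix a data set of size $N$ with $s_i$ samples at feature $i$. Let $M_{i,0}$ and $M_{i,1}$ be the likelihoods of their labels under $\nu_0$ and $\nu_1$. Put $\beta_i=(M_{i,0}-M_{i,1})/(M_{i,0}+M_{i,1})\in[-1,1]$, so that
$$M_{i,\sigma_i}=\tfrac12(M_{i,0}+M_{i,1})\bigl(1+(-1)^{\sigma_i}\beta_i\bigr).$$
Expanding the product over $i$ and averaging over the coset gives
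$$P^z_N=\bar Q_N\Bigl(1+\sum_{T\in\mathcal C^\perp\setminus\{0\}}(-1)^{z\cdot T}\prod_{i:T_i=1}\beta_i\Bigr).\tag{11}$$

Call $i$ *light* if $s_i\le2N/\rho$. Fewer than $\rho/2$ features are not light, so each $T$ in (11) contains at least $\rho/2$ light features.

If $\Lambda=N$, then $k\ge2N/\rho$. Lemma A.3 gives $\beta_i=0$ for light $i$, and the sum vanishes.

If $\Lambda=\log(1/\varepsilon)<N$, light features satisfy $|\beta_i|\le16\exp\{-R^{5/4}\Lambda/(10\rho)\}\le1$. Since $B\le9R\Lambda$ and $\rho\le\Lambda$, the sum is at most
$$2^B\,4^\rho\exp(-R^{5/4}\Lambda/20)\le e^{-2\Lambda}\le\varepsilon/2$$
in absolute value. In both cases, $|P_N^z-\bar Q_N|\le(\varepsilon/2)\bar Q_N\le\varepsilon P_N^z$.

**Part (ii).** Given a data set of size $n$, let $\widehat\sigma_i=1$ if label 1 occurs at feature $i$, and $\widehat\sigma_i=0$ otherwise. By Lemma A.3 and (10),
$$\mathbb P(\widehat\sigma_i\ne\sigma_i)\le\eta+(1-\gamma/B)^n\le2\eta.\tag{12}$$
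Let $A_z$ be the event that $\widehat\sigma$ is within Hamming distance $20\eta B$ of $z+\mathcal C$. Markov's inequality gives $P_n^z(A_z)\ge0.9$.

A fixed data set belongs to $A_z$ for at most $2^J(e/(20\eta))^{20\eta B}\le2^{B/2}$ values of $z$. Thus every predictor $q$ satisfies
$$2^{-B}\sum_zQ_n(A_z)\le2^{-B/2}.\tag{13}$$
Further, $P_n^z(A_z\cap\{L_n(q)<RI\})\le e^{RI}Q_n(A_z)$. Averaged over $z$, the probability that $L_n(q)\ge RI$ is therefore at least $0.9-e^{RI}2^{-B/2}\ge0.89$.

The same bound holds for a random predictor whose law does not depend on $z$. One such predictor is the output of the algorithm when its data sets are drawn from $\bar Q_N$. Drawing them from $P_N^z$ instead changes any probability by at most $m\varepsilon\le0.1$. So some $z$ has $\mathbb P(L_n(\widehat q\,)\ge RI)\ge0.79$. If $\varepsilon=0$, the law $P_N^z$ does not depend on $z$, and revealing it changes nothing.

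**Part (iii).** Compute $\widehat\sigma$ from the simulated data set. Define a prior $\widehat\Pi$ by drawing $e\in\mathbb F_2^B$ with independent Bernoulli($\eta$) entries and then $p\sim\Pi_{\widehat\sigma+e}$. Let $\widehat q$ be its PPD.

Let $\sigma\in z+\mathcal C$ be the vector behind the simulated task, and let $D$ be its Hamming distance from $\widehat\sigma$. Since $\Pi_\sigma=\Pi_z$, we have $\widehat\Pi\ge\eta^D(1-\eta)^B\,\Pi_z$. Hence $L_n(\widehat q\,)\le D\log(1/\eta)+2\eta B$. By (12), the expectation is at most $2\eta B(\log(1/\eta)+1)\le I$. ∎

**Lemma A.3.** *For every integer $k\ge1$ and $\eta\in(0,1/4]$, there are finitely supported distributions $\nu_0,\nu_1$ on $[0,1]$ and $\gamma\ge\eta/k^2$ such that:*

*(i) $\nu_0\{0\}\ge1-\eta$, $\nu_1\{\gamma\}\ge1-\eta$, and both entropies are at most $C\eta\log(1/\eta)$.*

*(ii) For integers $a,b\ge0$ with $a+b=s$, let $M_\sigma=\int u^a(1-u)^b\,d\nu_\sigma(u)$. If $s\le k$, then $M_0=M_1$. If $s>k$, then $|M_0-M_1|\le16e^{-k^2/(5s)}(M_0+M_1)$.*

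*Proof.* For $\varphi\in(0,\pi/k]$, consider the $k$ points $\theta_j=\varphi+2\pi j/k$ in $(-\pi,\pi]$, and put $x_j=\sin^2(\theta_j/2)$. Let $F_\varphi$ give mass $\sin^2(k\varphi/2)/(k^2x_j)$ to $x_j$. These are the values of a normalized Fejér kernel on an equispaced grid, and they sum to one.

Choose $\varphi$ with $\sin^2(k\varphi/2)=\eta$, and define
$$\nu_1=F_\varphi,\qquad\nu_0=(1-\eta)\delta_0+\eta F_{\pi/k},\qquad\gamma=\sin^2(\varphi/2).$$

With $x=k\varphi/2$, the mass of $\nu_1$ at index $j=0$ is
$$\eta/(k^2\gamma)\ge(\sin x/x)^2\ge\cos^2x=1-\eta.$$
This mass is at most one, so $\gamma\ge\eta/k^2$. For $j\ne0$, we have $|\theta_j|\ge|j|\pi/k$ and thus $x_j\ge j^2/k^2$. Under both distributions, the mass at index $j\neq0$ is therefore at most $\eta/j^2$. The mass of $\nu_0$ at index $0$ is at most $\eta$. These bounds imply (i).

For (ii), let $g_{a,b}(\theta)=\sin^{2a}(\theta/2)\cos^{2b}(\theta/2)$. This is a trigonometric polynomial of degree $a+b$, with mean $m_{a,b}=\mathrm B(a+\frac12,b+\frac12)/\pi$. We claim that for $a+b\le s$, its Fourier coefficients satisfy
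$$|\widehat g_{a,b}(l)|\le m_{a,b}\,e^{-l^2/(5s)}.\tag{14}$$
Let $\varsigma=\sinh^2(\tau/2)$. Shifting $\theta$ by $\pm i\tau$ adds $\varsigma$ to both $|\sin(\theta/2)|^2$ and $|\cos(\theta/2)|^2$. Further,
$$\frac{m_{a-1,b}}{m_{a,b}}=\frac{a+b}{a-1/2}\le\frac{2s}a,$$
and likewise in $b$. Shifting the contour of integration gives
$$|\widehat g_{a,b}(l)|\le e^{-|l|\tau}\sum_{i,j}\binom ai\binom bj\varsigma^{i+j}m_{a-i,b-j}\le m_{a,b}\,e^{-|l|\tau+4s\varsigma}.$$
For $|l|\le s$, take $\tau=|l|/(2s)\le1/2$ and use $4\varsigma\le1.2\tau^2$. For $|l|>s$, the coefficient is zero. This proves (14).

Now let $a+b=s$ with $a\ge1$. By construction, $M_\sigma$ is $\eta/k$ times the average of $g_{a-1,b}$ over an equispaced grid of $k$ points. Only frequencies divisible by $k$ contribute to such an average. If $s\le k$, both averages equal $m_{a-1,b}$, and we set $\delta=0$. If $s>k$, we may assume $e^{-k^2/(5s)}\le1/16$, since the claim is trivial otherwise. By (14), both averages then lie within a factor $1\pm\delta$ of $m_{a-1,b}$, where $\delta=4e^{-k^2/(5s)}$. In either case, $|M_0-M_1|\le\delta(M_0+M_1)$.

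For $a=0$, use the identity $\sum_a\binom sau^a(1-u)^{s-a}=1$. The bounds for $a\ge1$ give $|M_0-M_1|\le2\delta$. Since $M_0\ge1-\eta\ge1/2$, this is at most $4\delta(M_0+M_1)$. ∎

### A.4 Proof of Theorem 4.2

The upper bound is Theorem 3.1. For the lower bound, let $R=R_0$, $n\ge R^4N$, and $I'=\max\{1,R^4N\Lambda/n\}$. Then $1\le I'\le\Lambda$ and $n\ge R^4N\Lambda/I'$, so the construction in Appendix A.3 applies with $I'$ in place of $I$. By (13) and $P_n^z(A_z)\ge0.9$, some $z$ satisfies $\operatorname{TV}(P_n^z,\bar Q_n)\ge1/2$.

Let $\alpha=\min\{1,I/(4I')\}$. Mix both $\Pi_z$ and the prior of $\bar q$ with the same point mass, giving the point mass weight $1-\alpha$. This preserves $(N,\varepsilon)$-accuracy. The first mixture has entropy at most $\log2+\alpha I'\le I$. The total variation at size $n$ is multiplied by $\alpha$, so it is at least
$$\frac\alpha2\ge\frac1{8R^4}\min\Bigl\{1,\frac{nI}{N\Lambda}\Bigr\}.$$
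Binary models are $K$-class models in which the other classes have probability zero. ∎
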